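# Asymptotic equivalence for density estimation and Gaussian white noise: the price of the tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ observations from a density $fg$ on $\mathbb R^d$, where $g$ is known and $f$ is an unknown $\beta$-Hölder function bounded away from zero and infinity. We ask how the smoothness needed for asymptotic equivalence with Gaussian white noise depends on $g$. When $g$ is comparable to a log-concave function outside a bounded set, we identify the critical smoothness in terms of the nearest-neighbour distances of a sample from $g$. It equals $d/2$ for every $g$ of bounded support, but tails can raise it. For a Gaussian $g$ and $d\ge2$, equivalence holds if and only if $\beta>d-1$, and the Le Cam distance is then $(\log n)^{-(\beta-d+1)/2+o(1)}$. For $d\geq 2$, every value in $[d/2,\infty]$ is the critical smoothness of some $g$.

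## 1. Introduction

Asymptotic equivalence in the sense of Le Cam allows one to replace a statistical model by a simpler one in all decision problems with bounded loss. In nonparametric models the replacement is valid only above some critical smoothness. The definitions we need are collected in the Appendix.

For densities on $[0,1]$ that are bounded away from zero, the critical smoothness is $1/2$. Nussbaum [10] proved equivalence with white noise above this value, and Brown and Zhang [2] disproved it at this value. Constructive versions are given in [1, 3] and exact rates in [11]. In dimension $d$ the expected threshold is $d/2$, as in regression [13].

Mariucci [9] proposed to treat unbounded supports and irregular densities by writing the density as a product $fg$, with all the irregularity in a known factor $g$. We study her two models on $\mathbb R^d$. In the first, $\mathscr P_n^g$, one observes $n$ independent variables with density $fg$. In the second, $\mathscr W_n^g$, one observes
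$$dY(x)=\sqrt{f(x)g(x)}\,dx+\frac{dW(x)}{2\sqrt n},\qquad x\in\mathbb R^d,$$
where $W$ is a standard white noise. The parameter is $f$ in both cases.

Since $g$ is known and $f$ is bounded above and below, one might expect $g$ to be harmless. This leads to our question: *can the known factor change the critical smoothness, and by how much?* For independent $X_1,\dots,X_n$ with density $g$, put
$$N_n(s)=\mathbb E\sum_{i=1}^n\Big(1\wedge\min_{j\ne i}|X_i-X_j|\Big)^{2s},\qquad \beta_g=\inf\{s>0:N_n(s)\to0\},$$
with $\inf\emptyset=\infty$. The answer is the following; Theorem 3.2 and Corollary 3.3 give the full statements.

**Main result 1.1.** *Let $g$ be comparable to a log-concave function outside a bounded set, and let $f$ range over a $\beta$-Hölder ball of functions bounded away from $0$ and $\infty$. Then $\mathscr P_n^g$ and $\mathscr W_n^g$ are asymptotically equivalent if $\beta>\beta_g$, and they are not if $\beta<\beta_g$. For $g\propto e^{-|x|^p}$ with $p>1$, they are asymptotically equivalent if and only if*
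$$\beta>\max\Big\{\frac d2,\ \frac{p(d-1)}{2(p-1)}\Big\}.$$

For example, take a Gaussian factor on $\mathbb R^3$ and $3/2<\beta\le2$. Equivalence holds when the factor is truncated to any ball, and it fails on the whole space.

The sufficiency proof embeds a Poisson process in Brownian motions and bounds the Le Cam distance by a pointwise estimation risk. The necessity proof applies to every $g$. It uses the fact that a sample says almost nothing about $f$ on small balls that it misses, whereas white noise spreads its information over all of them.

Section 2 sets out the assumptions. Section 3 states the results and compares them with earlier work, and Section 4 proves them.

## 2. The parameter space

Let $\nu$ be a probability measure on $\mathbb R^d$ with Lebesgue density $g$, and write $\nu(u)=\int u\,d\nu$. Fix $0<\kappa<1<M$. Every parameter space $\mathscr F$ will satisfy:

**(H1)** Each $f\in\mathscr F$ is continuous on $\mathbb R^d$, with $\kappa\le f\le M$ and $\nu(f)=1$.

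For $\beta>0$, let $\ell$ be the largest integer strictly smaller than $\beta$, and set
$$\|u\|_\beta=\max_{|\alpha|\le\ell}\|\partial^\alpha u\|_\infty+\max_{|\alpha|=\ell}\sup_{x\neq y}\frac{|\partial^\alpha u(x)-\partial^\alpha u(y)|}{|x-y|^{\beta-\ell}}.$$
For a fixed $K>0$, the class $\mathscr F_\beta$ consists of all $f$ as in (H1) with $\|f-1\|_\beta\le K$. The norms $\|\sqrt f\|_\beta$ are bounded on this class.

The sufficiency part of our criterion uses an assumption on the tails:

**(H2)** There are a convex function $V:\mathbb R^d\to(-\infty,+\infty]$ and a bounded set $E_0$ such that $g\asymp e^{-V}$ outside $E_0$.

Here $\asymp$ means that each side is at most a constant times the other. On $E_0$ the function $g$ may vanish, jump or be unbounded. The choice $V\equiv+\infty$ covers every $g$ of bounded support. We write $E_1=\{x:\operatorname{dist}(x,E_0)\le1\}$, which is empty if $E_0$ is.

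Two quantities appear in our bounds. For real $t>0$, the first is built from the radii of balls of mass $1/t$:
$$r_t(x)=\sup\{r\le1:\nu(B(x,r))\le1/t\},\qquad T_t(s)=t\int r_t^{2s}\,d\nu .$$
Lemma 4.2 shows that $T_t(s)\to0$ if and only if $N_n(s)\to0$.

The second is built from the risk of the best linear estimator at a point:
$$v_t(x)=\inf_{a\in L^2(\nu)}\Big\{\sup_{u\in\mathscr F\cup\sqrt{\mathscr F}}\big(u(x)-\nu(au)\big)^2+\frac{\nu(a^2)}t\Big\},\qquad \Psi_t(q)=t\int v_t^q\,d\nu,$$
where $\sqrt{\mathscr F}=\{\sqrt f:f\in\mathscr F\}$. The infimum may be restricted to a countable dense set, so $v_t$ is measurable. As functions of $t$,
$$v_t\ \text{is nonincreasing},\qquad tv_t\ \text{is nondecreasing},\qquad \frac{\kappa}{1+t}\le v_t\le M^2. \tag{1}$$
The lower bound follows from $|\nu(a\sqrt f)|\le\nu(a^2)^{1/2}$.

The letters $c$ and $C$ denote positive constants that may change from line to line and never depend on $n$ or $t$.

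## 3. Main results and discussion

Write $\Delta_n=\Delta(\mathscr P_n^g,\mathscr W_n^g)$. We begin with a bound that holds for every known factor and every parameter space.

**Theorem 3.1.** *Assume (H1) and let $1<q<2$. There is a constant $C=C(\kappa,M,q)$ such that, for all $n\geq1$,*
$$\Delta_n^2\le C\sup_{t\ge n}\Psi_t(q).$$

For Hölder classes this bound has a near converse.

**Theorem 3.2.** *Let $\mathscr F=\mathscr F_\beta$.*

*(i) There are an absolute constant $a_0\ge1$ and a constant $c=c(d,\beta,K,\kappa,M)$ such that, for every $g$ and $n$,*
$$\Delta_n^2\ge c\min\{1,T_{a_0n}(\beta)\}.$$
*In particular, $\Delta_n\to0$ implies $N_n(\beta)\to0$.*

*(ii) Under (H2), if $N_n(s)\to0$ for some $s<\beta$, then $\Delta_n\to0$.*

*(iii) If (H2) holds with $E_0=\emptyset$, then for every $0<s<\beta$,*
$$\Delta_n^2\le C\sup_{t\ge n}\sum_{j\ge0}2^{-j(\beta-s)/(2\beta)}\,T_{t/2^j}(s).$$

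**Corollary 3.3.** *Let $\mathscr F=\mathscr F_\beta$ and let $\|\cdot\|$ be any norm on $\mathbb R^d$.*

*(a) If $g$ has bounded support, then $\Delta_n\to0$ if and only if $\beta>d/2$.*

*(b) If $g\asymp e^{-\|x\|^p}$ outside a bounded set, with $0<p\le1$, then $\Delta_n\not\to0$ for every $\beta$.*

*(c) If $g\asymp e^{-\|x\|^p}$ outside a bounded set, with $p>1$, then $\Delta_n\to0$ if and only if*
$$\beta>\max\Big\{\frac d2,\frac{p(d-1)}{2(p-1)}\Big\}.$$
*If moreover $g\asymp e^{-\|x\|^p}$ on all of $\mathbb R^d$, then for such $\beta$,*
$$\Delta_n^2=(\log n)^{\,d-1-2\beta(p-1)/p+o(1)}.$$

In (c), the threshold exceeds $d/2$ exactly when $p<d$.

### 3.1. Existing literature and discussion

The closest earlier results are the following.

- *Asymptotic equivalence for density estimation and Gaussian white noise: an extension* [9]. Mariucci works on a possibly infinite interval, under an approximation condition on a quantile partition. She bounds the approximation errors for $1<\beta\le2$ when the interval is compact. Corollary 3.3 shows that no condition on $g$ is needed on a compact interval, while some condition is needed on the line. A Gaussian factor gives equivalence for all $\beta>1/2$, and a Laplace factor gives it for no $\beta$.

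- *The Le Cam distance between density estimation, Poisson processes and Gaussian white noise* [11]. Ray and Schmidt-Hieber find the exact order of the distance on $[0,1]$ for $1/2<\beta\le1$, allowing densities that become small with $n$. They point out that their Haar coupling does not reach the expected multivariate range $\beta>d/2$. That range is correct for bounded supports by Corollary 3.3(a), but by (c) it is wrong for Gaussian factors when $d\ge3$.

- *Asymptotic nonequivalence of density estimation and Gaussian white noise for small densities* [12]. The same authors show that equivalence fails on $[0,1]$ when a Hölder ball contains densities as small as $n^{-\beta/(\beta+1)}$. They mention a known factor as a way to compensate for the lack of observations. Theorem 3.2 measures how far this compensation goes.

The exponent in Corollary 3.3(c) has a simple heuristic explanation. The sample thins out at distance $R=(\log n)^{1/p}$ from the origin, across a layer of width $\omega=R^{1-p}$. This layer contains about $(R/\omega)^{d-1}=(\log n)^{d-1}$ observations at mutual distance $\omega$. Near each of them $f$ can be changed by $\omega^\beta$, and equivalence requires the sum of the squares of these changes to vanish. For the Gaussian law, the corresponding moments of nearest-neighbour distances were computed by Liitiäinen [7].

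Several ideas in the proofs come from elsewhere. Localization by sample splitting follows [10], and Poissonization follows [8]. Skorokhod embeddings were used for asymptotic equivalence by Grama and Neumann [5]. Comparing the quadratic variation of an embedding with its mean is the method of Eldan, Mikulincer and Zhai [4]. Isometries between empirical and population inner products appear in Reiß [13], and priors on the signs of bumps appear in [2, 11]. Our telescoping identity (6) is a version of the paraproduct decomposition of harmonic analysis.

The results have three limits. For general $g$, Theorem 3.2 does not decide the case $\beta=\beta_g$ when $N_n(\beta_g)\to0$. We do not claim that the nearest-neighbour condition is sufficient without (H2). Finally, our kernels are constructed for each prior and made uniform by a minimax argument, so they are less explicit than those of [9].

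## 4. Proofs

We drop the superscript $g$. For real $t>0$, let $\mathscr Q_t$ be the experiment that observes a Poisson process with intensity $tf\nu$.

### 4.1. Proof of Theorem 3.1

By Fact A.1, it suffices to bound $\Delta_\pi(\mathscr P_n,\mathscr W_n)$ uniformly over finitely supported priors $\pi$ on $\mathscr F$. Put $\Psi_n^*=\sup_{t\ge n}\Psi_t(q)$. In this subsection constants depend only on $\kappa,M,q$. There are four steps.

**Step 1. Pointwise estimation.** Let $f\sim\pi$, let $D$ be an observation from $\mathscr Q_t$ or $\mathscr W_t$, and let $\bar f=\mathbb E(f\mid D)$. We claim that, for every integer $r\ge1$,
$$\mathbb E|f(x)-\bar f(x)|^{2r}\le C_r\,v_t(x)^r. \tag{2}$$

In $\mathscr Q_t$, the statistic $t^{-1}\int a\,dD$ has mean $\nu(af)$ and variance at most $M\nu(a^2)/t$. In $\mathscr W_t$, the statistic $\int a\sqrt g\,dY$ has mean $\nu(a\sqrt f)$ and variance $\nu(a^2)/(4t)$; we clip it to $[\sqrt\kappa,\sqrt M]$ and square it. In both models, a nearly optimal $a$ gives an estimator of $f(x)$ with mean squared error at most $Cv_t(x)$.

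Split the experiment into $2r+1$ independent experiments of size $t/(2r+1)$, and let $\hat f(x)$ be the median of the resulting estimators. By Chebyshev's inequality and (1),
$$\mathbb P\big(|\hat f(x)-f(x)|>y\big)\le C_r\big(v_t(x)/y^2\big)^{r+1}.$$
Integrating gives (2) with $\hat f$ in place of $\bar f$. Conditional Jensen gives $\|f(x)-\bar f(x)\|_{2r}\le2\|f(x)-\hat f(x)\|_{2r}$, which proves the claim.

**Step 2. Comparison of the Poisson and Gaussian models under a prior.**

**Lemma 4.1.** *Let $n>0$ be real, let $\pi$ be a finitely supported prior with mean $f_0$, and put $u=f-f_0$. Then*
$$\Delta_\pi(\mathscr Q_n,\mathscr W_n)^2\le C(\Psi_n^*+\mathcal R),\qquad \mathcal R=n\int\mathbb E_\pi\Big[u^2v_n^{q-1}+u^2\mathbf 1\{u^2>v_n^{q-1}\}\Big]d\nu .$$

*Proof.* Set
$$\lambda=nf_0\nu,\qquad w=u/f_0,\qquad \tilde w=w\,\mathbf 1\{u^2\le v_n^{q-1}\},\qquad m_j=2^jv_{2^jn}\quad(j\ge0).$$
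The functions $m_j$ are nondecreasing in $j$. Both $1+w$ and $1+\tilde w$ lie in $[\kappa/M,M/\kappa]$, and
$$\tilde w^2\le Cm_0^{q-1},\qquad \mathbb E_\pi\int\big[w^4+(w-\tilde w)^2\big]d\lambda\le C\mathcal R. \tag{3}$$

*(a) A spectral decomposition.* Let $\mathcal H\subset L^2(\lambda)$ be the finite-dimensional span of the possible values of $w$. We may assume $\mathcal H\neq\{0\}$. Choose an orthonormal basis $(e_i)$ that diagonalizes the covariance of $w$, with eigenvalues $\gamma_i>0$. The $e_i$ are bounded. Pointwise statements below hold outside one fixed $\lambda$-null set.

Let $\Pi$ be the orthogonal projection onto $\mathcal H$. For $j\ge0$, let $\Pi_j$ project onto the span of $\{e_i:\gamma_i>2^{-j}\}$. Put $\Pi_{-1}=0$ and $R_j=I-\Pi_j$.

For $b\in L^2(\lambda)$ with coefficients $b_i=\langle b,e_i\rangle_\lambda$,
$$\begin{aligned}\mathbb E_\pi\big(w(x)-\langle b,w\rangle_\lambda\big)^2+2^{-j}\|b\|_\lambda^2&\ge\sum_i\big[\gamma_i(e_i(x)-b_i)^2+2^{-j}b_i^2\big]\\&\ge\frac12\sum_i(\gamma_i\wedge2^{-j})\,e_i(x)^2 .\end{aligned}$$
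Take $b=a/(nf_0(x))$. Then $f_0(x)(w(x)-\langle b,w\rangle_\lambda)$ is the centred version of $f(x)-\nu(af)$, and $\|b\|_\lambda^2\le C\nu(a^2)/n$. Minimizing over $a$ gives
$$\sum_{\gamma_i>2^{-j}}e_i^2\le Cm_j,\qquad \mathbb E_\pi(R_jw)^2=\sum_{\gamma_i\le2^{-j}}\gamma_ie_i^2\le C2^{-j}m_j. \tag{4}$$

For $j\ge0$, define $\sigma_j=\mathbb E_\pi(R_{j-1}w)^2$, which is nonincreasing in $j$, and $I_j=\int m_j^{q-1}\sigma_j\,d\lambda$. We have $I_0\le C\mathcal R$. For $j\ge1$, (4) gives $I_j\le C2^{-j(2-q)}\Psi_{2^jn}(q)$. Hence
$$\mathcal I:=\Big(\sum_{j\ge0}\sqrt{I_j}\Big)^2\le C(\Psi_n^*+\mathcal R). \tag{5}$$

*(b) An isometry.* Fix $\rho>0$ and a finite set $A\subset\mathbb R^d$ with counting measure $\mu$. We construct a linear isometry $U:\mathcal H\to\ell^2(A)\oplus\mathcal H$ such that $\sqrt\rho\,Uw$ is close to $(w|_A,0)$. During the construction, $w$ denotes an arbitrary element of $\mathcal H$.

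Let $\Omega_{-1}=\mathbb R^d$ and $\Omega_j=\{m_j\le\rho\}$ for $j\geq0$. These sets decrease with $j$. Put $y_j=\mathbf 1_{\Omega_j}R_jw$, so that $y_{-1}=w$ and $y_j=0$ for large $j$. Then
$$w^2=\sum_{j\ge0}(y_{j-1}+y_j)(y_{j-1}-y_j),$$
$$y_{j-1}-y_j=\mathbf 1_{\Omega_{j-1}\setminus\Omega_j}w+\mathbf 1_{\Omega_j}\Pi_jw-\mathbf 1_{\Omega_{j-1}}\Pi_{j-1}w.$$
Summation by parts yields
$$w^2=w\varphi+\sum_{j\ge0}\varphi_j\,\Pi_jw, \tag{6}$$
where
$$\varphi=\sum_{j\ge0}\mathbf 1_{\Omega_{j-1}\setminus\Omega_j}R_{j-1}w,\qquad \varphi_j=\mathbf 1_{\Omega_j}(y_{j-1}-y_{j+1}).$$
Define elements of $\mathcal H$ by
$$k_j=\sum_{\gamma_i>2^{-j}}e_i\int\varphi_je_i\,d(\mu-\rho\lambda),\qquad h=\rho^{-1/2}\sum_{j\ge0}k_j-\rho^{1/2}\,\Pi\varphi .$$
Integrating (6) against $\mu-\rho\lambda$ gives
$$\|w\|_\mu^2-\|\sqrt\rho\,w\|_\lambda^2=\langle w,\varphi\rangle_\mu+\langle\sqrt\rho\,w,h\rangle_\lambda .$$

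This identity says that the two vectors
$$(\varphi/2,\ \sqrt\rho\,w+h/2)\qquad\text{and}\qquad(w-\varphi/2,\ h/2)$$
have the same length in $\ell^2(A)\oplus\mathcal H$. Both are linear in $w$. Hence a single orthogonal map $O$ sends the first to the second for all $w\in\mathcal H$. By Gram–Schmidt, $O$ can be chosen measurably in $(\rho,A)$. Set $Uw=O(0,w)$. Then
$$\sqrt\rho\,Uw-(w|_A,0)=(-\varphi/2,h/2)-O(\varphi/2,h/2),$$
and therefore
$$|\sqrt\rho\,Uw-(w|_A,0)|^2\le\|\varphi\|_\mu^2+\|h\|_\lambda^2. \tag{7}$$

Now let $f\sim\pi$. Given $f$, let $A$ be a Poisson process with intensity $\rho(1+\vartheta\tilde w)\lambda$, where $\vartheta\in[0,1]$ is fixed. Outside $\Omega_j$ we have $\rho\le\rho^{2-q}m_j^{q-1}$, so
$$\mathbb E\big[\|\varphi\|_\mu^2+\rho\|\varphi\|_\lambda^2\big]\le C\rho\sum_j\int_{\Omega_j^c}\sigma_j\,d\lambda\le C\rho^{2-q}\mathcal I.$$

Given $f$, the $i$-th coefficient of $k_j$ has variance at most $C\rho\int\varphi_j^2e_i^2\,d\lambda$ and mean $\rho\vartheta\langle\varphi_j\tilde w,e_i\rangle_\lambda$. We sum the variances using (4), and the squared means using Bessel's inequality and (3). Since $\mathbb E_\pi\varphi_j^2\le4\sigma_j\mathbf 1_{\Omega_j}$, we obtain
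$$\rho^{-1}\mathbb E\|k_j\|_\lambda^2\le C\int_{\Omega_j}\sigma_j\big(m_j+\rho m_0^{q-1}\big)d\lambda\le C(\rho^{2-q}+\rho)I_j .$$
The last inequality uses $m_0\le m_j$, and $m_j\le\rho^{2-q}m_j^{q-1}$ on $\Omega_j$. Minkowski's inequality and (7) now give
$$\mathbb E|\sqrt\rho\,Uw-(w|_A,0)|^2\le C(\rho^{2-q}+\rho)\,\mathcal I. \tag{8}$$

*(c) A common sample space.* Fix $\varepsilon\in(0,1)$. Under a reference law $\mathbb P_0$, let $Z$ be a Poisson process with intensity $\lambda/\varepsilon$. Attach to each $z\in Z$ an independent Brownian motion $B^z$ started at $\varepsilon$, and let $\tau_z$ be its exit time from $(0,1)$. Together with an independent standard Brownian motion in $\mathcal H$, these form a Brownian motion $\mathbf B$ in $\ell^2(Z)\oplus\mathcal H$. We use the filtration generated by $\mathbf B$, with $Z$ known at time zero.

Put $A_s=\{z:\tau_z\ge s\}$ and $\rho(s)=\mathbb P_0(\tau\ge s)/\varepsilon$, where $\tau$ is a generic exit time. The mean exit time from a starting point $y$ is $y(1-y)\le1/4$. Thus $\int_0^\infty\rho=1-\varepsilon$ and $\rho(1)\le1$, and the Markov property gives $\rho(s)\le4^{2-s}$ for $s\ge1$. Using $\rho^{2-q}\le1+\rho$ on $[0,1]$, we get, uniformly in $\varepsilon$,
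$$\int_0^\infty(\rho^{2-q}+\rho)\,ds\le C. \tag{9}$$

We define two experiments on this space. For the first, let $Z_1$ be the set of points whose motion exits at $1$. Under $\mathbb P_0$ it is a Poisson process with intensity $\lambda$. Set
$$\frac{d\mathbb P_f}{d\mathbb P_0}=e^{-\lambda(\tilde w)}\prod_{z\in Z_1}(1+\tilde w(z)).$$
The statistic $Z_1$ is sufficient, and under $\mathbb P_f$ it is Poisson with intensity $(1+\tilde w)\lambda$. By Fact A.2 and (3), this experiment is within $C\sqrt{\mathcal R}$ of $\mathscr Q_n$ in $\Delta_\pi$.

Its density process is $e^{-\lambda(\tilde w)}\prod_{z\in Z}(1+\tilde w(z)B^z_{s\wedge\tau_z})$. By Girsanov's theorem, $\mathbf B$ has under $\mathbb P_f$ the drift
$$\alpha_s=\bigg(\Big(\frac{\tilde w(z)\mathbf 1_{A_s}(z)}{1+\tilde w(z)B^z_{s\wedge\tau_z}}\Big)_{z\in Z},\ 0\bigg).$$
The marked points still form a Poisson process, with intensity multiplied by $1+\tilde w(z)B^z_{\tau_z}$. Hence $A_s$ is Poisson with intensity $\rho(s)(1+\vartheta(s)\tilde w)\lambda$, where $\vartheta(s)=\mathbb E_0(B_\tau\mid\tau\ge s)\in[0,1]$. In particular, (3) gives
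$$\mathbb E_\pi\mathbb E_f|\alpha_s-(w|_{A_s},0)|^2\le C\rho(s)\mathcal R. \tag{10}$$

For the second experiment, let $U_s$ be the isometry from (b) for $(\rho(s),A_s)$, viewed as a map into $\ell^2(Z)\oplus\mathcal H$. It is predictable and does not depend on $f$. By Lévy's characterization,
$$G=\int_0^\infty\sqrt{\rho(s)}\,U_s^*\,d\mathbf B_s$$
has law $\mathcal N(0,(1-\varepsilon)I)$ on $\mathcal H$ under $\mathbb P_0$ and is independent of $Z$. Set
$$\frac{d\mathbb G_f}{d\mathbb P_0}=\exp\Big(\langle w,G\rangle_\lambda-\frac{1-\varepsilon}2\|w\|_\lambda^2\Big).$$
Under $\mathbb G_f$, the drift of $\mathbf B$ is $\sqrt{\rho(s)}\,U_sw$.

The statistic $G$ is sufficient, so this experiment is equivalent to observing $\mathcal N(\sqrt{1-\varepsilon}\,w,I)$. As $\varepsilon\to0$, these laws converge in total variation to $\mathcal N(w,I)$. By sufficiency again, the limit is equivalent to the white noise model with drift $\sqrt{f_0g}\,(1+w/2)$ and noise level $1/(2\sqrt n)$. Since $|\sqrt{1+w}-1-w/2|\le w^2/2$, Fact A.2 and (3) place that model within $C\sqrt{\mathcal R}$ of $\mathscr W_n$ in $\Delta_\pi$.

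It remains to compare the two experiments. The Kullback–Leibler divergence between the two laws of $Z$ is at most $\varepsilon\lambda(\tilde w^2)$. Both drifts are square integrable, so Girsanov's formula gives
$$\mathrm{KL}(\mathbb P_f,\mathbb G_f)\le\varepsilon\lambda(\tilde w^2)+\frac12\,\mathbb E_f\int_0^\infty\big|\alpha_s-\sqrt{\rho(s)}\,U_sw\big|^2ds.$$
By (8), (9) and (10), the $\pi$-average of the last term is at most $C(\mathcal I+\mathcal R)$. Apply Pinsker's inequality and (5), and let $\varepsilon\to0$. ∎

**Step 3. Globalization.** Put $m=n/2$. The experiments $\mathscr Q_n$ and $\mathscr W_n$ are equivalent to $\mathscr Q_m\otimes\mathscr Q_m$ and $\mathscr W_m\otimes\mathscr W_m$. Each of these has one factor in common with $\mathscr Q_m\otimes\mathscr W_m$.

Using Fact A.3, we condition on the common factor and apply Lemma 4.1 to the other, with the posterior as prior. Then $u=f-\bar f$. For an integer $r\ge1/(2-q)$, (1) and (2) give
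$$\mathbb E\,u^2v_m^{q-1}\le Cv_m^q,\qquad \mathbb E\,u^2\mathbf 1\{u^2>v_m^{q-1}\}\le\frac{\mathbb E\,u^{2+2r}}{v_m^{r(q-1)}}\le Cv_m^{1+r(2-q)}\le Cv_m^q.$$
Thus $\mathbb E\mathcal R\le C\Psi_m(q)$. By (1) we have $\Psi_m^*\le2\Psi_n^*$, and so
$$\Delta_\pi(\mathscr Q_n,\mathscr W_n)^2\le C\Psi_n^*.$$

**Step 4. Poissonization.** Let $l=n^{(3-q)/2}/4$, which is at most $n/4$. Discarding surplus observations and using Poisson tail bounds gives
$$\delta(\mathscr P_n,\mathscr Q_{n-l})+\delta(\mathscr Q_{n+l},\mathscr P_n)\le2e^{-cn^{2-q}}\le C\Psi_n(q)^{1/2},$$
because $\Psi_n(q)\ge cn^{1-q}$ by (1). Thinning gives $\delta(\mathscr Q_t,\mathscr Q_{t'})=0$ for $t\ge t'$. To bound $\Delta_\pi(\mathscr P_n,\mathscr Q_n)$, it therefore suffices to bound $\delta_\pi(\mathscr Q_{n-l},\mathscr Q_{n+l})$.

Split $\mathscr Q_{n-l}$ into $\mathscr Q_{n/2}\otimes\mathscr Q_{n/2-l}$. Compute $\bar f$ from the first part, and add to the second part a Poisson process with intensity $2l\bar f\nu$. The resulting conditional intensity is $((n/2-l)f+2l\bar f)\nu$, while the target is $(n/2+l)f\nu$. By Fact A.2, (2) and $nv_n\ge\kappa/2$,
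$$\delta_\pi(\mathscr Q_{n-l},\mathscr Q_{n+l})^2\le C\frac{l^2}n\,\mathbb E\,\nu\big((f-\bar f)^2\big)\le Cn^{2-q}\nu(v_n)\le C\Psi_n(q).$$
Together with Step 3, this proves the theorem. ∎

### 4.2. Proof of Theorem 3.2

We first collect some properties of $r_t$. It is positive and $1$-Lipschitz in $x$, nonincreasing in $t$, and equal to $1$ for $t\le1$. The ball $B(x,r_t(x))$ has mass at most $1/t$, with equality when $r_t(x)<1$. Consequently $T_t(s)\le t$, and $T_t(s)/t$ is nonincreasing. In particular, if $T_t(s)\to0$ along an arithmetic progression, then $T_t(s)\to0$ as $t\to\infty$ and $\sup_{t>0}T_t(s)<\infty$.

**Lemma 4.2.** *The following hold for every $g$.*

*(a) $N_n(s)\to0$ if and only if $T_t(s)\to0$.*

*(b) If $s\le d/2$, then $\liminf_{t\to\infty} T_t(s)>0$. If $s>d/2$ and $E$ is a bounded Borel set, then $t\int_Er_t^{2s}d\nu\to0$.*

*(c) For each $t$ there are countably many points $z_i$ such that, with $r_i=r_t(z_i)$, the balls $B_i=B(z_i,r_i/4)$ cover $\mathbb R^d$. The balls $B_i^*=B(z_i,r_i/2)$ can be divided into at most $C(d)$ families of disjoint balls, and $r_i/2\le r_t\le3r_i/2$ on $B_i^*$.*

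*Proof.* (a) Let $n\geq2$ and condition on $X_1=x$. The ball $B(x,r_n(x))$ contains no other observation with probability at least $(1-1/n)^{n-1}\ge1/e$. Hence $T_n(s)\le eN_n(s)$.

Conversely, for $j\geq1$, the truncated nearest-neighbour distance of $X_1$ exceeds $r_{n/2^{j-1}}(x)$ with probability at most $\exp(-2^{j-2})$. It follows that
$$N_n(s)\le T_n(s)+\sum_{j\ge1}2^je^{-2^{j-2}}T_{n/2^j}(s),$$
and dominated convergence applies.

(b) By Lebesgue's differentiation theorem, $tr_t(x)^d$ has a positive limit for $\nu$-almost every $x$. Fatou's lemma gives the first assertion.

For the second, fix $y\in(0,1)$ and cover $E$ by $Cy^{-d}$ cubes of diameter $y$. A cube that meets $\{r_t>y\}$ has mass at most $1/t$. So $t\nu(E\cap\{r_t>y\})$ is at most $Cy^{-d}$, and it vanishes for large $t$. Integrate against $2sy^{2s-1}dy$ and use dominated convergence.

(c) Take a maximal disjoint family of open balls $B(z_i,r_t(z_i)/10)$. For every $x$ there is an $i$ with $|x-z_i|\le(r_t(x)+r_i)/10$. The Lipschitz property then gives $|x-z_i|\le2r_i/9$, so the $B_i$ cover $\mathbb R^d$. It also gives the stated bounds on $B_i^*$.

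Intersecting balls $B_i^*$ therefore have radii within a factor $3$ of each other. By comparing volumes, each meets a bounded number of others. A greedy colouring produces the families. ∎

**Step 1. Proof of (i).** Let $\eta\in(0,1/2)$ be an absolute constant, to be chosen, and put $a_0=1/\eta$. Apply Lemma 4.2(c) with $t=a_0n$. Keep a finite set of indices, with $\nu(B_i)>0$ and with the $B_i^*$ disjoint, such that
$$n\sum_ir_i^{2\beta}\nu(B_i)\ge c\,\eta\,T_{a_0n}(\beta).$$
Note that $n\nu(B_i^*)\le\eta$.

Fix a smooth function $0\le\phi\le1$ that equals $1$ on $B(0,1/4)$ and has compact support in the open ball $B(0,1/2)$. For signs $\theta_i\in\{-1,1\}$, define
$$\psi_i(x)=h\,r_i^\beta\phi\Big(\frac{x-z_i}{r_i}\Big),\qquad u_\theta=\sum_i\theta_i\psi_i,\qquad f_\theta=\frac{1+u_\theta}{1+\nu(u_\theta)}.$$
The supports are disjoint and $r_i\le1$, so $\|u_\theta\|_\beta\le Ch$. There is thus an $h_0=h_0(d,\beta,K,\kappa,M)\le1/4$ such that $f_\theta\in\mathscr F_\beta$ and $f_\theta\le2$ whenever $0<h\le h_0$.

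Put $\sigma^2=n\sum_i\nu(\psi_i^2)$, and take the largest $h\le h_0$ for which $\sigma\le\eta$. Then $\sigma^2\ge c\min\{1,T_{a_0n}(\beta)\}$. It suffices to show that $\Delta_n\ge\eta\sigma$.

Suppose instead that $\Delta_n<\eta\sigma$, so that there are kernels in both directions with error at most $\eta\sigma$. For the rest of this step, $C$ is an absolute constant independent of $\eta$, and $\|\cdot\|$ denotes total variation.

*Removing the normalization.* Let $\theta$ be uniform. Write $\mathbf P$ for the joint law of $\theta$ and the sample $X$, and $\mathbf W$ for the joint law of $\theta$ and the white noise observation $Y$. Let $\mathbf P'$ be the finite measure with density $\prod_k(1+u_\theta(X_k))$ with respect to $\mathrm{uniform}\otimes\nu^n$. Let $\mathbf W'$ be defined like $\mathbf W$, with $1+u_\theta$ in place of $f_\theta$.

The variable $S=n\nu(u_\theta)$ is a Rademacher sum. By Cauchy–Schwarz, its variance is $\sum_in^2\nu(\psi_i)^2\le\eta\sigma^2\le1$. Hence $\mathbb Ee^{2|S|}\le2e^2$, and
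$$\|\mathbf P-\mathbf P'\|\le\mathbb E\big(e^{|S|}-1\big)\le C\sqrt\eta\,\sigma,\qquad \|\mathbf W-\mathbf W'\|\le\frac{C\,\mathbb E|S|}{\sqrt n}\le C\sqrt\eta\,\sigma. \tag{11}$$

*The Gaussian likelihood.* We can write $\sqrt{1+u_\theta}=\chi_0+\sum_i\theta_i\chi_i$, where $\chi_0$ does not depend on $\theta$ and
$$\chi_i=\tfrac12\big(\sqrt{1+\psi_i}-\sqrt{1-\psi_i}\big)\in[\psi_i/2,\ \psi_i/\sqrt2].$$
Set $\tau_i^2=4n\nu(\chi_i^2)$ and $\tau^2=\sum_i\tau_i^2\in[\sigma^2,2\sigma^2]$. Under a law $\mathbf W_0$, let $\theta$ be uniform and let $Y$ be independent of $\theta$, with drift $\chi_0\sqrt g$. There are functions $\xi_i$ of $Y$, independent and standard normal under $\mathbf W_0$, such that
$$\frac{d\mathbf W'}{d\mathbf W_0}=\exp\Big(\sum_i\theta_i\tau_i\xi_i-\frac{\tau^2}2\Big)=1+\sum_i\theta_i\tau_i\xi_i+\zeta,\qquad \mathbb E_0\zeta^2=e^{\tau^2}-1-\tau^2\le\tau^4. \tag{12}$$

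*The sample detects a flip of the occupied balls.* Let $F$ flip all the signs. By Fact A.2,
$$\|\mathbf W'-F\mathbf W'\|=2\Phi(\tau)-1\ge\sigma/2.$$
The kernel from $\mathscr P_n$ to $\mathscr W_n$ acts only on the data, so it commutes with $F$. With (11), this gives $\|\mathbf P-F\mathbf P\|\ge\sigma/2-C\sqrt\eta\,\sigma$.

Let $J=J(X)$ be the set of indices $i$ for which $B_i^*$ contains an observation. Let $F_J$ flip the signs in $J$, and let $F_{J^c}$ flip the others. The measure $\mathbf P'$ is invariant under $F_{J^c}$. Since $F=F_JF_{J^c}$, another use of (11) gives
$$\|\mathbf P-F_J\mathbf P\|\ge\sigma/2-C\sqrt\eta\,\sigma. \tag{13}$$

*White noise cannot detect this flip.* Generate $X$ from $Y$ by the kernel from $\mathscr W_n$ to $\mathscr P_n$. This extends $\mathbf W'$ and $\mathbf W_0$ to laws of $(\theta,Y,X)$, and (12) still holds. Under $\mathbf W'$, the law of $(\theta,X)$ is within $C\sqrt\eta\,\sigma$ of $\mathbf P$. Under $\mathbf W_0$, the signs are independent of $(Y,X)$, so $\mathbf W_0$ is invariant under $F_J$. By (12),
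$$\|\mathbf P-F_J\mathbf P\|\le C\sqrt\eta\,\sigma+\tau^2+\mathbb E_0\Big|\sum_{i\in J}\theta_i\tau_i\xi_i\Big|.$$

We have $\mathbf P(i\in J)\le2\eta$, and (12) gives $\|\mathbf W'-\mathbf W_0\|\le C\sigma\le C\eta$. Hence $\mathbf W_0(i\in J)\le C\eta$ for every $i$. Averaging first over the signs, we find
$$\mathbb E_0\Big(\sum_{i\in J}\theta_i\tau_i\xi_i\Big)^2=\sum_i\tau_i^2\,\mathbb E_0\big[\xi_i^2\mathbf 1\{i\in J\}\big]\le\sum_i\tau_i^2\sqrt{3\,\mathbf W_0(i\in J)}\le C\sqrt\eta\,\sigma^2 .$$
Thus $\|\mathbf P-F_J\mathbf P\|\le C\eta^{1/4}\sigma$. For a small enough absolute $\eta$, this contradicts (13). The inequality in (i) follows, and Lemma 4.2(a) gives the last assertion of (i).

**Step 2. Local polynomial estimation.** We now bound $v_t$ in order to apply Theorem 3.1. For a bounded Borel set $E$ with $\nu(E)>0$, define
$$\Lambda_E(x)=\nu(E)\sup_P\frac{P(x)^2}{\int_EP^2\,d\nu},$$
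where $P$ ranges over nonzero polynomials of degree at most $\ell$. Expanding in an orthonormal basis of these polynomials shows that
$$\int_E\Lambda_E\,d\nu=\binom{d+\ell}{d}\nu(E). \tag{14}$$

By the Riesz representation theorem, there is a function $a$ supported in $E$ with $\nu(aP)=P(x)$ for all such $P$ and $\nu(a^2)=\Lambda_E(x)/\nu(E)$. It satisfies $\nu(|a|)^2\le\Lambda_E(x)$. Applying this to the Taylor polynomials of $f$ and $\sqrt f$ at $x\in E$ gives
$$v_t(x)\le C\Lambda_E(x)\Big((\operatorname{diam}E)^{2\beta}+\frac1{t\nu(E)}\Big). \tag{15}$$

The next lemma controls $\Lambda$ in the tails, using standard properties of log-concave functions.

**Lemma 4.3.** *Assume (H2). For a ball $B$ disjoint from $E_0$ with $\nu(B)>0$, put $k_B(x)=1+V(x)-\inf_BV$. For every $b\ge0$ and every $x\in B$ with $V(x)<\infty$,*
$$\int_Bk_B^b\,d\nu\le C_b\,\nu(B),\qquad \Lambda_B(x)\le Ck_B(x)^{2\ell},$$
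*with constants independent of $B$. Moreover, the function $k_t(x)=k_{B(x,r_t(x))}(x)$ satisfies*
$$t\int_{E_1^c}k_t^{4\ell}\,r_t^{2s}\,d\nu\le C\,T_t(s). \tag{16}$$

*Proof.* The number $V_0=\inf_BV$ is finite, because a proper convex function has an affine minorant. Let $L=\{y\in B:V(y)\le V_0+2\}$, and choose $z\in B$ with $V(z)\le V_0+1$. If $x\in B$ and $k_B(x)\le k$, convexity gives $z+(x-z)/k\in L$. The set $\{x\in B:k_B(x)\le k\}$ therefore has volume at most $k^d|L|$. Summing over integers $k\geq1$ gives
$$\int_Bk_B^b\,d\nu\le Ce^{-V_0}|L|\sum_kk^{b+d}e^{-k}\le C_b\,e^{-V_0}|L|\le C_b\,\nu(B).$$
The case $b=0$ also shows that $\nu(B)\asymp e^{-V_0}|L|$.

By John's theorem, there are affine coordinates in which the closure of the convex set $L$ contains the unit ball and lies in the concentric ball of radius $d$. In these coordinates $|x|\le3d\,k_B(x)$. Equivalence of norms on polynomials gives
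$$P(x)^2\le\frac{Ck_B(x)^{2\ell}}{|L|}\int_LP^2\,dy\le\frac{Ck_B(x)^{2\ell}}{\nu(B)}\int_BP^2\,d\nu .$$

For (16), use the covering of Lemma 4.2(c), and let $x\in B_i\setminus E_1$. Then $B(x,r_t(x)/5)\subset B_i^*\subset B(x,1)$, and the last ball misses $E_0$. By convexity,
$$V(x)-V(y)\le5\big[V(x)-V(x+(y-x)/5)\big].$$
Hence $k_t(x)\le5k_{B_i^*}(x)$ for $\nu$-almost every such $x$. By the first assertion, the left side of (16) is at most $Ct\sum_ir_i^{2s}\nu(B_i^*)$, and this is at most $CT_t(s)$ by bounded overlap. ∎

**Step 3. The tails, and the proof of (iii).** Fix $0<s<\beta$ and take $q=3/2+s/(2\beta)$, so that $1+s/\beta<q<2$. For $x\notin E_1$, let $j$ be the smallest nonnegative integer with $r_{t/2^j}(x)^{2\beta}\ge2^{-j}$. We claim that, for $\nu$-almost every such $x$,
$$v_t(x)\le C\,k_{t/2^j}(x)^{2\ell}\,2^{-j}.$$
For $j=0$ this follows from (1). For $j\ge1$, the radius $r=r_{t/2^{j-1}}(x)$ satisfies $r^{2\beta}<2^{1-j}\le1$, and so $t\nu(B(x,r))=2^{j-1}$. The claim follows from (15) and Lemma 4.3 applied to $B(x,r)$, since $k_B(x)$ increases with $B$.

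The choice of $j$ also gives $2^{-jq}\le2^{-j(q-s/\beta)}r_{t/2^j}(x)^{2s}$. Summing over all possible $j$ and using (16), we obtain
$$t\int_{E_1^c}v_t^q\,d\nu\le C\sum_{j\ge0}2^{-j(q-1-s/\beta)}\,T_{t/2^j}(s). \tag{17}$$
Here $q-1-s/\beta=(\beta-s)/(2\beta)$. If $E_0=\emptyset$, the left side is $\Psi_t(q)$, and Theorem 3.1 gives (iii).

**Step 4. The bounded part, and the proof of (ii).** Suppose $N_n(s)\to0$. By Lemma 4.2, $T_t(s)\to0$ and $s>d/2$. So the right side of (17) tends to zero, and $q>1+d/(2\beta)$.

For $0<y\le M^2$, let $E(y)=\{x\in E_1:v_t(x)>y\}$. Cut $E(y)$ along a grid of cubes of diameter $h\le1$, and apply (14) and (15) to each piece of positive mass. There are at most $Ch^{-d}$ pieces, so
$$y\,\nu(E(y))\le\int_{E(y)}v_t\,d\nu\le Ch^{2\beta}\nu(E(y))+\frac{Ch^{-d}}t .$$
Taking $h^{2\beta}=cy$ with $c$ small gives
$$t\nu(E(y))\le Cy^{-1-d/(2\beta)}.$$

For each fixed $y$, we also have $\nu(E(y))=0$ for large $t$. To see this, choose a grid on whose cubes every $f$ and $\sqrt f$ oscillates by at most $\sqrt{y/2}$. On a cube $Q$ of positive mass, the choice $a=\mathbf 1_Q/\nu(Q)$ gives $v_t\le y/2+1/(t\nu(Q))$. Only finitely many cubes meet $E_1$.

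Dominated convergence now yields
$$t\int_{E_1}v_t^q\,d\nu=\int_0^{M^2}qy^{q-1}\,t\nu(E(y))\,dy\longrightarrow0.$$
Thus $\Psi_t(q)\to0$, and Theorem 3.1 gives (ii). ∎

### 4.3. Proof of Corollary 3.3

(a) By Lemma 4.2, $N_n(s)\to0$ exactly when $s>d/2$. Apply Theorem 3.2(i) and (ii).

(b) For large $t$, consider the shell $\{\log t\le\|x\|^p\le\log t+1\}$. Since $p\le1$, the function $\|\cdot\|^p$ has bounded oscillation on unit balls. For $x$ in the shell and $r\leq1$, we therefore have $t\nu(B(x,r))\le Cr^d$, and so $r_t(x)\ge c$. The shell has mass at least $ct^{-1}(\log t)^{d/p-1}\ge c/t$. Hence $T_t(\beta)\ge c$, and Theorem 3.2(i) applies.

(c) Assumption (H2) holds with $V=\|\cdot\|^p$. We show that, for $s>d/2$ and $t\to\infty$,
$$t\int_{E_1^c}r_t^{2s}\,d\nu\asymp(\log t)^{d-1-2s(p-1)/p}. \tag{18}$$
For $x\notin E_1$, put
$$\omega=(1+\|x\|)^{1-p},\qquad \Gamma=t\,e^{-V(x)}\omega^d.$$
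The function $V$ has bounded oscillation on $B(x,\omega)$, so
$$t\nu(B(x,r))\asymp\Gamma\,(r/\omega)^d\qquad\text{for }r\le\omega.$$
We also have
$$t\nu(B(x,r))\ge c\,\Gamma e^{cr/\omega}\qquad\text{for }\omega\le r\le1.$$
For bounded $x$, the second estimate follows from the first. For large $x$, the ball $B(x,r)$ contains the ball of radius $\omega/2$ centred at $x(1-r/(2|x|))$, and on that ball $V\le V(x)-cr/\omega+C$.

These estimates give
$$r_t\le C\omega\Gamma^{-1/d}\quad\text{if }\Gamma\ge1,\qquad c\,\omega\le r_t\le C\omega\big(1+\log(1/\Gamma)\big)\quad\text{if }\Gamma\le1.$$
Since $2s>d$, it follows that $t\,g\,r_t^{2s}\le C\omega^{2s-d}e^{-c|\log\Gamma|}$ on $E_1^c$. Where $\Gamma\le1$, we also have $t\,g\,r_t^{2s}\ge c\,\omega^{2s-d}\Gamma$.

Change to the variable $y=\|x\|^p$. Lebesgue measure becomes a multiple of $y^{d/p-1}dy$, and $\omega\asymp(1+y)^{-(p-1)/p}$. The function $\log\Gamma$ has slope at most $-1$, its slope is bounded for $y\ge1$, and it vanishes at a point $y_t\sim\log t$. The left side of (18) is therefore at most
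$$C\int_0^\infty y^{d/p-1}(1+y)^{-(2s-d)(p-1)/p}e^{-c|y-y_t|}\,dy\asymp y_t^{\,d-1-2s(p-1)/p}.$$
The range $y_t\le y\le y_t+1$ gives a lower bound of the same order. This proves (18).

By (18) and Lemma 4.2, $N_n(s)\to0$ exactly when
$$s>\max\Big\{\frac d2,\frac{p(d-1)}{2(p-1)}\Big\}.$$
This range of $s$ is open, so Theorem 3.2(i) and (ii) give the criterion, including failure at the endpoint.

Finally, suppose $E_0=\emptyset$ and $\beta$ is above the threshold. Theorem 3.2(i) and (18) give the lower bound on the rate. For the upper bound, take $s$ strictly between the threshold and $\beta$, and put $b=2s(p-1)/p-d+1>0$. Then $T_t(s)\le C(\log(e+t))^{-b}$ for all $t>0$. Since $\log(e+t)\le(1+j)\log(e+t/2^j)$, Theorem 3.2(iii) gives $\Delta_n^2\le C(\log n)^{-b}$. Let $s$ increase to $\beta$. ∎

## Appendix A. Background

### A.1. Comparison of experiments

For finite measures, the total variation distance $\|P-Q\|$ is half the $L^1$ distance between their densities. All our experiments are dominated and have standard Borel sample spaces. For two such experiments $\mathscr E=(P_f)$ and $\mathscr E'=(P'_f)$, the deficiency and the Le Cam distance are
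$$\delta(\mathscr E,\mathscr E')=\inf_{\mathsf K}\sup_f\|\mathsf KP_f-P'_f\|,\qquad \Delta(\mathscr E,\mathscr E')=\max\{\delta(\mathscr E,\mathscr E'),\delta(\mathscr E',\mathscr E)\},$$
where $\mathsf K$ ranges over Markov kernels. Two sequences of experiments are asymptotically equivalent when their distance tends to zero. Reduction to a sufficient statistic gives an experiment at distance zero.

For a finitely supported prior $\pi$, define $\delta_\pi$ and $\Delta_\pi$ by replacing $\sup_f$ with $\mathbb E_\pi$. These quantities also satisfy the triangle inequality.

**Fact A.1** (minimax form of the deficiency; see [6, Chapter 2] and [14, Chapter 6]). *One has $\delta=\sup_\pi\delta_\pi$, where the supremum is over finitely supported priors.*

**Fact A.2.** *The laws of two Poisson processes with finite intensities $\phi_1\mu$ and $\phi_2\mu$ are at total variation distance at most $\|\sqrt{\phi_1}-\sqrt{\phi_2}\|_{L^2(\mu)}$. Two standard Gaussian shifts with means $m_1$ and $m_2$ in a Hilbert space are at distance $2\Phi(|m_1-m_2|/2)-1\le|m_1-m_2|$, where $\Phi$ is the standard normal distribution function. For probability measures, $\|P-Q\|^2\le\mathrm{KL}(P,Q)/2$.*

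**Fact A.3.** *Let $\mathscr D$ be a third experiment with observation $D$, and let $\pi_D$ be the posterior. Then*
$$\Delta_\pi(\mathscr D\otimes\mathscr E,\mathscr D\otimes\mathscr E')\le\mathbb E\,\Delta_{\pi_D}(\mathscr E,\mathscr E').$$

To prove Fact A.3, keep $D$ and apply to the second observation a kernel that is nearly optimal for $\pi_D$. The average error of a kernel is $1$-Lipschitz in the prior, and the posteriors lie in a finite-dimensional simplex. Finitely many kernels therefore suffice for any given accuracy, so the choice can be made measurably.
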